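# A FEW SELECTED EXAMPLES TEACH THE BEST KERNEL HALF OF A RANDOM BASIS, AND ASYMPTOTICALLY NO MORE

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression obeys a conservation law: on a domain of $M$ points, a training set of size $n$ supplies exactly $n$ units of "learnability" to the $M$ functions of an orthonormal basis. We ask how much of this no-free-lunch theorem survives when each target gets its own hand-picked training set. The kernel may be designed for the basis, but all targets share it. For every basis, we construct a kernel that reaches average mean-squared error below $1/2$, and total learnability above $M/2$, from *one* correctly labeled example per target. Our main result is a matching lower bound. For a uniformly random basis, with high probability, no kernel has average error below $1/2-o(1)$ with $o(M)$ selected examples per target, even if the labels may be falsified. Both the constant $1/2$ and the range $o(M)$ are sharp. Structured bases can do better: one ill-conditioned kernel learns every parity on the hypercube to error $8/n$ from $n$ selected examples, in any dimension. Dot-product kernels, including fully-connected neural tangent kernels, need $M^{1/2-o(1)}$ selected examples for a typical parity.

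## 1 Introduction

The paper *Neural tangent kernel eigenvalues accurately predict generalization* (Anonymous; see Simon et al., 2023, for a later version) rests on an exact identity. For any kernel and any training set of size $n$, the learnabilities of an orthonormal basis sum to $n$. Since the identity holds for every training set, it seems to say that better data cannot enlarge a kernel's budget.

The identity does, however, use the *same* training set for every target. In data selection and machine teaching, the training set is chosen with the target in view. One might hope that a no-free-lunch theorem still holds, because the learner only forms a linear combination of $n$ columns of one fixed kernel matrix. We determine how far the theorem extends to this setting.

We make the following contributions:

- We show that the conservation law fails by a factor of $M/2$. For every orthonormal basis, a kernel designed for that basis attains total learnability above $M/2$ and average error below $1/2$ from one selected example per target (Theorem 1).
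- We prove a no-free-lunch theorem that does survive selection (Theorem 2). For a uniformly random basis, the best average error over all kernels tends to $1/2$ if and only if $1\le n=o(M)$. The lower bound allows arbitrary labels and an arbitrary rule for fitting the coefficients.
- We show that an assumption on the basis is necessary. For parities, a suitable kernel attains error $8/n$ on every target (Theorem 3). For dot-product kernels, we determine the number of selected examples needed to learn a parity of degree $k\le d/2$ on $d$ bits to error $\varepsilon$: with the best such kernel it lies between $(1-\varepsilon)2^k$ and $2^k$ (Theorem 4).

### 1.1 Related work

The conservation law is closely related to dimension lower bounds for linear methods (Barron, 1993; Kamath et al., 2020). In the form given by Hsu (2025), a kernel method needs $(1-\varepsilon)M$ examples to learn each of $M$ orthonormal functions to error $\varepsilon$. These bounds require the distribution of the training inputs to be the same for all targets. Theorems 1 and 3 show that this requirement cannot be dropped, and Theorem 2 supplies a bound that does without it.

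Target-dependent training sets are the subject of machine teaching (Goldman & Kearns, 1995). Liu & Zhu (2016) and Kumar et al. (2021) bound the teaching dimension of linear learners and kernel perceptrons. Hanneke et al. (2025) prove optimal selection bounds for several empirical risk minimizers. Nguyen et al. (2021) and Maalouf et al. (2023) study distilled datasets for kernel ridge regression. These works take the learner as given. Our lower bound holds simultaneously for all kernels, including those designed after seeing the basis, and we know of no earlier bound of this kind.

Mathematically, Theorem 2 says that a random orthogonal matrix is far from every product of a symmetric matrix and a sparse matrix. This resembles the rigidity of generic matrices (Valiant, 1977), but we need the exact leading constant in a Euclidean distance. Bounding a maximum by a high moment times the dimension of a polynomial space is a known device (Barvinok, 2002), which we use through the design theorem of Kiefer & Wolfowitz (1960). We obtain the sharp constant by adjoining an independent imaginary part and subtracting its contribution afterwards. Theorem 4 uses the discrete uncertainty principle (cf. Donoho & Stark, 1989).

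## 2 Theory

### 2.1 Kernel regression on a finite domain

Let $\mathcal X=\{1,\dots,M\}$, with inner product $\langle f,g\rangle=\frac1M\sum_x f(x)g(x)$. A *kernel* is a symmetric positive definite $M\times M$ matrix $K$. Given a target $f$ and a training set $\mathcal D\subseteq\mathcal X$, kernel regression returns

$$\hat f=K(\cdot,\mathcal D)\,K(\mathcal D,\mathcal D)^{-1}f(\mathcal D).\tag{1}$$

Throughout, $\|\cdot\|$ is the Frobenius norm. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change between occurrences.

### 2.2 Figures of merit under data selection

For a unit-norm target, the mean-squared error (MSE) and the learnability are

$$\mathcal E^{(\mathcal D)}(f)=\langle f-\hat f,f-\hat f\rangle,\qquad \mathcal L^{(\mathcal D)}(f)=\langle f,\hat f\rangle .$$

We encode an orthonormal basis $f_1,\dots,f_M$ by the orthogonal matrix $F_{xi}=f_i(x)/\sqrt M$. A *uniformly random basis* is one for which $F$ is Haar distributed on $O(M)$.

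If all targets share one training set of size $n$, the conservation law and the dimension bound give

$$\sum_i\mathcal L^{(\mathcal D)}(f_i)=n,\qquad \frac1M\sum_i\mathcal E^{(\mathcal D)}(f_i)\ge 1-\frac nM.\tag{2}$$

We study the *teaching error*

$$\mathcal E_n^*(F)=\inf_K\ \frac1M\sum_{i=1}^M\ \min_{|\mathcal D|\le n}\mathcal E^{(\mathcal D)}(f_i).\tag{3}$$

Here one kernel is chosen for the whole basis, and then a correctly labeled training set is chosen for each target.

Each learned function is a combination of at most $n$ columns of $K$. Collecting the coefficients, divided by $\sqrt M$, into the columns of a matrix $A$ gives

$$\frac1M\sum_i\mathcal E^{(\mathcal D_i)}(f_i)=\frac1M\|F-KA\|^2,\tag{4}$$

where $A$ has at most $nM$ nonzero entries.

### 2.3 What one example can teach

Our constructions use the fact that a kernel can imitate any triangular dictionary.

**Lemma 1.** *Let $U$ be an upper triangular $M\times M$ matrix with nonzero diagonal. There are kernels $K_\eta$, for small $\eta>0$, with the following property. Whenever $a$ is supported on $\mathcal D$ and $Ua$ agrees with $f$ on $\mathcal D$, the function learned by $K_\eta$ from $(\mathcal D,f(\mathcal D))$ tends to $Ua$ as $\eta\to0$.*

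Taking $U$ to be a triangular half of $F$ gives our first result.

**Theorem 1** (Half a free lunch). *For every orthonormal basis $f_1,\dots,f_M$, there are a kernel and points $x_1,\dots,x_M$ such that*

$$\sum_i\mathcal L^{(\{x_i\})}(f_i)>\frac M2,\qquad \frac1M\sum_i\mathcal E^{(\{x_i\})}(f_i)<\frac12 .$$

Both statements are proved in Appendix A. With a common example, the first quantity would equal $1$ and the second would be at least $1-1/M$.

### 2.4 A no-free-lunch theorem for selected data

Since one example removes half of the error, it is natural to expect a few more to remove most of the rest. Our main result shows that for almost all bases they remove essentially nothing.

**Theorem 2** (No second half). *Let $F$ be a uniformly random basis, let $1\le n\le M$, and put $h=\frac nM\log\frac{eM}{n}$.*

*(a) With probability at least $1-2e^{-nM}$, every real symmetric matrix $K$ and every real matrix $A$ with at most $nM$ nonzero entries satisfy*

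$$\frac1M\|F-KA\|^2\ \ge\ \frac12-Ch^{1/4}.\tag{5}$$

*In particular, $\mathcal E_n^*(F)\ge\frac12-Ch^{1/4}$ on this event.*

*(b) With probability one,*

$$\mathcal E_n^*(F)\le\frac{(M-n)(M-n+1)}{2M^2}.$$

**Corollary 1.** *Let $M\to\infty$ with $1\le n\le M$. For a uniformly random basis, $\mathcal E^*_n(F)\to\frac12$ in probability if and only if $n/M\to0$.*

Indeed, if $n/M\to0$ then $h\to0$ and the two bounds meet. Otherwise the bound in (b) stays away from $1/2$ along a subsequence. We prove (b) in Appendix A and (a) in Appendices B and C.

Part (a) places no condition on the values of the nonzero entries of $A$. It therefore covers falsified labels, example weights, a ridge, early stopping, and any other rule whose output lies in the span of the selected kernel columns. It also allows the $nM$ examples to be divided unevenly among the targets.

The only property of the kernel that it uses is symmetry, and symmetry is essential. After reordering the columns of $F$ to have a nonzero diagonal, putting the nonsymmetric matrix $F$ in place of $K$ in Equation 1 learns every target exactly from one example.

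### 2.5 Deriving the lower bound

We outline the argument before giving it in full. For invertible $A$, the set

$$W_A=\{KA:\ K=K^T\}$$

is a linear space of dimension $m=M(M+1)/2$. Let $P_A$ be the orthogonal projection onto it. For fixed $A$, the projection $P_AF$ captures about half of $\|F\|^2=M$. We must show that optimizing over sparse $A$ gains almost nothing. The difficulty is that $W_A$ is arbitrarily sensitive to the entries of an ill-conditioned $A$, and Lemma 1 shows that extreme scales matter.

We instead use the fact that $KA$ is bilinear. A homogeneous polynomial of degree $q$ in $KA$ has degree $q$ in each factor. Hence the polynomials on the union of all the $W_A$ form a space only $e^{O(hM^2)}$ times larger than those on a single $W_A$.

This dimension count controls high moments, and it gives the right constant over the complex numbers. We apply it to $F+\mathrm iG$, where $G$ is an independent Gaussian matrix, and obtain

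$$\sup_A\left(\|P_AF\|^2+\|P_AG\|^2\right)\le\bigl(1+O(h^{1/4})\bigr)\frac{2m}{M}.$$

A matrix $A$ chosen to suit $F$ is independent of $G$, so the second term is close to $m/M$. That leaves about $m/M\approx M/2$ for the first.

## 3 Examples on the hypercube

We now take $\mathcal X=\{\pm1\}^d$ with $d\ge1$, so $M=2^d$. The basis consists of the parities $\chi_S(x)=\prod_{j\in S}x_j$. Equation 2 treats all bases alike, but under selection this one is much easier than a random basis. Both results below are proved in Appendix D.

**Arbitrary kernels.** The number of examples needed does not depend on the dimension.

**Theorem 3.** *For every $d$ and every $1\le n\le 2^d$, there is one kernel on $\{\pm1\}^d$ that learns each of the $2^d$ parities to MSE at most $8/n$ from at most $n$ selected, correctly labeled examples.*

The kernel divides the cube into layers and uses points of each layer as addresses for patterns on the preceding one.

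It is ill-conditioned, and necessarily so. Write $\hat f=Ka$ in Equation 1. Then

$$\|Ka\|^2\le\lambda_{\max}(K)\,f(\mathcal D)^TK(\mathcal D,\mathcal D)^{-1}f(\mathcal D)\le\operatorname{cond}(K)\,\|f(\mathcal D)\|^2 .$$

Learning a $\pm1$-valued target to MSE $1/2$ therefore requires a condition number of order at least $M/n$.

**Dot-product kernels.** On the hypercube, the neural tangent kernel of a fully-connected network has the form $K(x,x')=\kappa(x\cdot x')$. For such kernels, a no-free-lunch bound holds for each target separately.

**Theorem 4.** *Let $|S|=k$ and $r=\min(k,d-k)$.*

*(a) For any dot-product kernel on $\{\pm1\}^d$, every linear combination of $n$ kernel columns has MSE at least $1-n/2^r$ on the target $\chi_S$.*

*(b) For every $\varepsilon>0$, one Gaussian kernel on $\{\pm1\}^d$ learns every parity $\chi_S$ to MSE at most $\varepsilon$ from $2^{|S|}$ selected, correctly labeled examples.*

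All but a vanishing fraction of parities have $k=(\frac12+o(1))d$. At any fixed error in $(0,1)$, the best dot-product kernel thus needs $M^{1/2+o(1)}$ selected examples for a typical parity.

## 4 Conclusion

The conservation of learnability depends on the training inputs being chosen without knowledge of the target. Once they are selected, a suitable kernel obtains half of any basis from one example per target. For a random basis, the symmetry of the kernel protects the other half until the training sets cover a constant fraction of the domain.

The kernels of Theorems 1 and 3 are built for the purpose, and we do not claim that standard architectures realize them. We also leave open the optimal exponent in Equation 5 and the optimal dependence on $n$ in Theorem 3.

## References

Anonymous. Neural tangent kernel eigenvalues accurately predict generalization. Manuscript under double-blind review.

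A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2002.

D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 1989.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 1995.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

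A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. In *AISTATS*, 2021.

J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 2016.

A. Maalouf et al. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.

E. Meckes. Linear functions on the classical matrix groups. *Transactions of the American Mathematical Society*, 2008.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

T. Nguyen, Z. Chen, and J. Lee. Dataset meta-learning from kernel ridge-regression. In *ICLR*, 2021.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. arXiv:2110.03922, version of 2023.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

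## A Proofs of Lemma 1, Theorem 1 and Theorem 2(b)

**Proof of Lemma 1.** Rescaling the columns of $U$ rescales the entries of $a$ without changing its support, so we may assume $U_{xx}=1$. Define

$$K_\eta(x,y)=\eta^{\max(x,y)}\,U_{\min(x,y),\max(x,y)},\qquad \Delta=\operatorname{diag}(\eta,\eta^2,\dots,\eta^M).$$

The matrix $K_\eta$ is symmetric. The $(x,y)$ entry of $\Delta^{-1/2}K_\eta\Delta^{-1/2}$ is $\eta^{|x-y|/2}U_{\min(x,y),\max(x,y)}$, so this matrix tends to $I$. Hence $K_\eta$ is positive definite for small $\eta$.

We also have $K_\eta\Delta^{-1}\to U$. Equation 1 is unchanged when the columns of $K$ are rescaled, and $U(\mathcal D,\mathcal D)$ is triangular and invertible. Therefore

$$\hat f\to U(\cdot,\mathcal D)\,U(\mathcal D,\mathcal D)^{-1}f(\mathcal D)=Ua.\qquad\square$$

**Proof of Theorem 1.** Since $\det F\neq0$, we can relabel the targets so that every $F_{ii}\ne0$. Let $\ell=\sum_{x>i}F_{xi}^2$. After reversing the order of both the points and the targets if necessary, $\ell\le\sum_{x<i}F_{xi}^2$. The diagonal is nonzero and $\|F\|^2=M$, so $\ell<M/2$.

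Let $U$ be the upper triangular part of $F$, including the diagonal, and train on $\{i\}$ for the target $f_i$. By Lemma 1, the learned function tends to $f_i\cdot\mathbf 1\{x\le i\}$. The average MSE tends to $\ell/M<1/2$, and the total learnability tends to $M-\ell>M/2$. Any sufficiently small $\eta$ works. $\square$

**Proof of Theorem 2(b).** Let $B$ be obtained from $F$ by zeroing the entries $(x,i)$ with $x\ge i+n$.

Each trailing principal minor of $B$ is a polynomial in $F$. It is nonzero at diagonal sign matrices, which meet both connected components of $O(M)$. By analyticity it is nonzero almost surely. The same holds for each of the finitely many reorderings of the rows and columns of $F$.

Gaussian elimination from the last index now gives $B=UA$, with $U$ invertible and upper triangular and $A$ lower triangular. Column $i$ of $B$ vanishes below position $i+n-1$, and so does column $i$ of $A=U^{-1}B$. Thus column $i$ of $A$ is supported on

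$$\mathcal D_i=\{i,\dots,\min(i+n-1,M)\}.$$

On this set, column $i$ of $B$ agrees with column $i$ of $F$. Lemma 1 yields $\mathcal E_n^*(F)\le\|F-B\|^2/M$.

There are $(M-n)(M-n+1)/2$ zeroed positions. Averaged over all reorderings, the squared entry in each position is $1/M$. Some reordering does at least as well as the average. $\square$

## B Two auxiliary estimates

For real or complex matrices, write $H\bullet Z=\sum_{x,y}H_{xy}Z_{xy}$, with no conjugation.

### B.1 Maxima and averages

The first estimate is the theorem of Kiefer & Wolfowitz (1960). We include the standard proof to cover complex functions.

**Lemma 2.** *Let $\mathcal P$ be a complex vector space of continuous functions on a compact set $\mathcal V$, with finite dimension $N\ge1$. There is a probability measure $\mu$ on $\mathcal V$ such that $\max_{\mathcal V}|P|^2\le N\int|P|^2d\mu$ for all $P\in\mathcal P$.*

*Proof.* Let $v(H)\in\mathbb C^N$ list the values at $H$ of a basis of $\mathcal P$. These vectors span $\mathbb C^N$. Choose $\mu$ to maximize the determinant of $\Gamma=\int vv^*d\mu$. The maximum exists by compactness and is positive.

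Moving $\mu$ toward the point mass at $H$ cannot increase $\log\det\Gamma$. Differentiating gives $v(H)^*\Gamma^{-1}v(H)\le N$. For $P=c^*v$, Cauchy–Schwarz then gives

$$|P(H)|^2\le(c^*\Gamma c)\,\bigl(v(H)^*\Gamma^{-1}v(H)\bigr)\le N\int|P|^2d\mu.\qquad\square$$

### B.2 Linear functions of a random basis

We use the following consequence of the logarithmic Sobolev inequality (Meckes, 2019, Chapter 5). Let $M\ge3$, let $F$ be uniform on either component of $O(M)$, and let $g$ be $L$-Lipschitz in the Frobenius norm. Then for all real $t$,

$$\log\mathbb E\,e^{t(g-\mathbb Eg)}\le Ct^2L^2/M.\tag{6}$$

For linear functions we need a constant close to $1/2$. We get it by combining Equation 6 with infinitesimal rotations, a device that Meckes (2008) applied to the same functions.

**Lemma 3.** *Let $F$ be Haar on $O(M)$ and let $M^{-3}\le\beta\le1/216$. Every real $H$ with $\|H\|^2\le\beta M^3$ satisfies*

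$$\log\mathbb E\,e^{H\bullet F}\le(1+C\beta^{1/3})\frac{\|H\|^2}{2M}.$$

*Proof.* By invariance, take $H=\operatorname{diag}(s_1,\dots,s_M)$ with $s_1\ge\dots\ge s_M\ge0$. Let $\tilde{\mathbb E}$ denote expectation under the law with density proportional to $e^{H\bullet F}$, and put $u=\tilde{\mathbb E}[H\bullet F]$. Averaging over the sign of row $i$ shows that $\tilde{\mathbb E}F_{ii}\ge0$.

*An identity.* For $i\ne j$, rotate rows $i$ and $j$, so that the derivative of row $i$ is row $j$ and the derivative of row $j$ is minus row $i$. The Haar integral of $F_{ji}e^{H\bullet F}$ is invariant. Setting its derivative to zero gives

$$\tilde{\mathbb E}F_{ii}=s_i\,\tilde{\mathbb E}F_{ji}^2-s_j\,\tilde{\mathbb E}[F_{ij}F_{ji}].\tag{7}$$

Let $k=\lceil\beta^{1/3}M\rceil$, so that $k+1\le3\beta^{1/3}M\le M/2$. Let $H'$ be $H$ with its first $k$ diagonal entries zeroed, and let $Q=\operatorname{tr}(HFH'F)$.

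Multiply Equation 7 by $s_i$, and sum over all $i$ and all $j>k$ with $j\ne i$. The right side of Equation 7 is zero for $j=i$, so those terms may be added on the right. Since $\sum_jF_{ji}^2=1$, we obtain

$$(M-k-1)\,u\le\|H\|^2-\tilde{\mathbb E}Q.\tag{8}$$

Because $|Q|\le\|H\|^2$, this already gives $u\le4\|H\|^2/M$.

*The correction is small.* We have $\|H'\|_{\rm op}\le\|H\|/\sqrt k$, so $Q$ is Lipschitz on $O(M)$ with constant $L=2\|H\|^2/\sqrt k$.

Its mean on each component is nonnegative. Indeed, for $i\ne j$, negating row $i$ and a third row preserves the component and negates $F_{ij}F_{ji}$, while the terms with $i=j$ are nonnegative. Equation 6 thus gives $\log\mathbb E e^{-tQ}\le Ct^2L^2/M$ for $t>0$.

The relative entropy of the tilted law with respect to Haar measure is $u-\log\mathbb Ee^{H\bullet F}$, which is at most $u$ by Jensen's inequality. The variational inequality for entropy gives $-t\,\tilde{\mathbb E}Q\le u+Ct^2L^2/M$. Optimizing over $t$,

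$$-\tilde{\mathbb E}Q\le CL\sqrt{\frac uM}\le\frac{C\|H\|^3}{M\sqrt k}\le C\beta^{1/3}\|H\|^2.$$

Equation 8 now yields $u\le(1+C\beta^{1/3})\|H\|^2/M$.

*Integration.* Let $\psi(t)=\log\mathbb Ee^{tH\bullet F}$. Applying the last bound to $tH$ gives $\psi'(t)\le(1+C\beta^{1/3})\,t\|H\|^2/M$ for $0<t\le1$. Integrating from $0$ to $1$ finishes the proof. $\square$

## C Proof of Theorem 2(a)

### C.1 Preliminaries

We may assume that $h$ is below a small absolute constant, since otherwise Equation 5 is vacuous for large $C$. As $h\ge n/M\ge1/M$, this makes $n/M$ small and $M$ large. Set

$$m=\frac{M(M+1)}2,\qquad p=(n+1)M,\qquad q=\lceil h^{3/4}M^2\rceil,$$

so that $p+q\le M^2$.

Let $\mathcal A$ be the set of invertible real $M\times M$ matrices with at most $p$ nonzero entries. For $A\in\mathcal A$, define $W_A$ and $P_A$ as in Section 2.5. A matrix $A$ with at most $nM$ nonzero entries is a limit of matrices $A+tI\in\mathcal A$. Every pair $(K,A)$ in the theorem therefore satisfies

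$$\|F-KA\|^2\ge M-\sup_{A'\in\mathcal A}\|P_{A'}F\|^2.\tag{9}$$

Let $G$ be independent of $F$, with independent $\mathcal N(0,1/M)$ entries. Put $Z=F+\mathrm iG$ and

$$Y=\sup_{A\in\mathcal A}\left(\|P_AF\|^2+\|P_AG\|^2\right).$$

Let $\mathcal V$ be the closure of the set of unit-norm matrices $KA$, with $A\in\mathcal A$ and $K$ *complex* symmetric. For fixed $A$, these matrices form the unit sphere of $W_A+\mathrm iW_A$. The maximum of $|H\bullet Z|^2$ on that sphere is $\|P_AF\|^2+\|P_AG\|^2$. Hence

$$Y=\max_{H\in\mathcal V}|H\bullet Z|^2.$$

### C.2 Counting polynomials

Let $\mathcal P$ be the space of restrictions to $\mathcal V$ of homogeneous complex polynomials of degree $q$ in the entries of $H$. Let $N=\dim\mathcal P$.

There are $\binom{M^2}p$ choices of a set of $p$ positions containing the support of $A$. For each choice, substituting $H=KA$ gives a polynomial that is homogeneous of degree $q$ in the $m$ free entries of $K$, and also in the $p$ free entries of $A$. If all of these substitutions give zero, the original polynomial vanishes on $\mathcal V$. Therefore

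$$N\le\binom{M^2}{p}\binom{p+q-1}{q}\binom{m+q-1}{q}.$$

We have $\binom{p+q-1}{q}\le\binom{p+q}{p}\le\binom{M^2}{p}$. Since $nM\le p\le2nM$, we also have $\log\binom{M^2}{p}\le p\log(eM^2/p)\le2hM^2$. It follows that

$$N\le e^{4hM^2}\left(\frac{e(m+q)}{q}\right)^q.\tag{10}$$

The function $H\mapsto(H\bullet Z)^q$ lies in $\mathcal P$, and the measure in Lemma 2 does not depend on $Z$. So

$$\mathbb EY^q\le N\sup_{\|H\|=1}\mathbb E|H\bullet Z|^{2q}.\tag{11}$$

### C.3 Moments in a fixed direction

Fix $H=H_1+\mathrm iH_2$ with $\|H\|=1$, and let

$$R=\operatorname{Re}(H\bullet Z)=H_1\bullet F-H_2\bullet G.$$

Apply Lemma 3 with $\beta=2q/M^2\le4h^{3/4}$, and use the Gaussian moment generating function for the second term. This gives

$$\mathbb Ee^{\lambda R}\le e^{\lambda^2\sigma^2/2}\quad\text{for }\lambda^2\le2qM,\qquad\text{where }\sigma^2=\frac{1+Ch^{1/4}}M.$$

Take $\lambda=\sqrt{2q}/\sigma$, which lies in this range. The inequality $R^{2q}\le\left(\frac{2q}{e\lambda}\right)^{2q}(e^{\lambda R}+e^{-\lambda R})$ yields

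$$\mathbb ER^{2q}\le2\left(\frac{2q\sigma^2}{e}\right)^q.$$

The same bound holds with $H$ replaced by $e^{\mathrm i\theta}H$. The average of $\cos^{2q}\theta$ is $4^{-q}\binom{2q}q\ge1/(2q+1)$. Averaging over $\theta$ therefore gives

$$\mathbb E|H\bullet Z|^{2q}\le2(2q+1)\left(\frac{2q\sigma^2}{e}\right)^q.\tag{12}$$

Since $hM^2\ge M$ and $M$ is large, $2(2q+1)\le e^{hM^2}$. When Equations 10–12 are combined, the factors $(e/q)^q$ and $(q/e)^q$ cancel, leaving

$$\mathbb EY^q\le e^{5hM^2}\bigl(2\sigma^2(m+q)\bigr)^q.$$

By Markov's inequality,

$$\Pr(Y>y_0)\le e^{-hM^2},\qquad y_0=2\sigma^2(m+q)\,e^{6hM^2/q}.\tag{13}$$

Using $q/m=O(h^{3/4})$, $hM^2/q\le h^{1/4}$ and $1/M\le h$, we find $y_0=M\bigl(1+O(h^{1/4})\bigr)$.

### C.4 Removing the imaginary part

Let $y_1=(m-\sqrt{2m})/M$, which equals $M/2+O(1)$. Let $\mathcal B$ be the event, depending only on $F$, that

$$\sup_{A\in\mathcal A}\|P_AF\|^2>y_0-y_1.$$

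Fix $F\in\mathcal B$ and a matrix $A$ witnessing this inequality. As a function of $G$, the quantity $M\|P_AG\|^2$ is chi-squared with mean $m$ and variance $2m$. By Cantelli's inequality, $\|P_AG\|^2\ge y_1$ with probability at least $1/2$, and in that case $Y>y_0$.

Integrating over $F$ and using Equation 13,

$$\Pr(\mathcal B)\le2\Pr(Y>y_0)\le2e^{-hM^2}\le2e^{-nM}.$$

Outside $\mathcal B$, the supremum in Equation 9 is at most $y_0-y_1=M\bigl(\frac12+O(h^{1/4})\bigr)$. This proves Equation 5, and Equation 4 gives the bound on $\mathcal E_n^*(F)$. $\square$

## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $T=2^b$ be the largest power of two with $2T-1\le n$. Then $T>n/4$ and $b<d$.

Write a point as $(t,z)$, where the *layer* $t\in\{1,\dots,T\}$ indexes the first $b$ coordinates and $z\in\{\pm1\}^{d-b}$. Every parity has the form

$$f(t,z)=c_t\,\chi_S(z),\qquad c_t\in\{\pm1\},\quad S\subseteq\{1,\dots,d-b\}.$$

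Let $z_S$ be the vector equal to $-1$ exactly on $S$, let $o=z_\emptyset$, and let $\pi(z)=\prod_jz_j$. Note that $\pi$ and $\chi_S$ agree at $o$ and at $z_S$.

Order the domain by listing the points with $z\ne o$ in order of increasing layer, followed by the points $(t,o)$. For $\gamma>0$, define the columns of $U$ as follows, with all unlisted values zero.

| Column | Values |
|---|---|
| $(1,z)$ with $z\neq o$ | $1$ at $(1,z)$ |
| $(t,z_S)$ with $t\ge2$, $S\ne\emptyset$ | $\gamma$ at $(t,z_S)$, and $\chi_S(z)-1$ at each $(t-1,z)$ |
| $(t,o)$ with $t<T$ | $1$ on layer $t$, and $-\gamma$ at each $(t+1,z)$ with $z\ne o$ |
| $(T,o)$ | $\pi(z)$ at each $(T,z)$ |

Since $\chi_S(o)-1=0$, the matrix $U$ is upper triangular in this order. Its diagonal is nonzero, and it does not depend on the target.

For the target $f$, let $a$ have coefficient $c_t$ at each point $(t,o)$. If $S\ne\emptyset$, give it also the coefficient $c_{t-1}$ at $(t,z_S)$ for each $t\ge2$. Its support $\mathcal D$ has at most $2T-1\le n$ points. With $c_0=0$, adding the columns gives

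$$(Ua)(t,z)=-\gamma\,c_{t-1}\mathbf 1\{z\notin\{o,z_S\}\}+\begin{cases}c_t\,\chi_S(z),&t<T,\\ c_T\,\pi(z),&t=T.\end{cases}$$

This agrees with $f$ on $\mathcal D$, so Lemma 1 applies.

As $\gamma\to0$, the only remaining error is on layer $T$, where the mean of $(\pi-\chi_S)^2$ is at most $2$. The limiting MSE is therefore at most $2/T<8/n$. There are finitely many targets, so choosing first $\gamma$ and then $\eta$ small enough gives one kernel that works for all of them. $\square$

**Proof of Theorem 4(a).** A dot-product kernel is invariant under simultaneous sign changes and permutations of the coordinates. It therefore expands as $K(x,x')=\sum_J\lambda_{|J|}\chi_J(x)\chi_J(x')$. For $g=\sum_{x\in\mathcal D}a_xK(\cdot,x)$ with $|\mathcal D|\le n$, we get

$$g=\sum_J\lambda_{|J|}\,\hat a(J)\,\chi_J,\qquad \hat a(J)=\sum_{x\in\mathcal D}a_x\chi_J(x).$$

Choose $r$ disjoint pairs $(i_l,j_l)$ with $i_l\in S$ and $j_l\notin S$. For $w\subseteq\{1,\dots,r\}$, let $S_w$ be obtained from $S$ by replacing $i_l$ with $j_l$ for each $l\in w$. These $2^r$ sets are distinct, and all have size $k$.

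For $v\in\{\pm1\}^r$, let $b_v$ be the sum of $a_x\chi_S(x)$ over those $x\in\mathcal D$ with $x_{i_l}x_{j_l}=v_l$ for all $l$. At most $n$ of the $b_v$ are nonzero, and $\hat a(S_w)=\sum_vb_v\chi_w(v)$. By Parseval's identity and Cauchy–Schwarz,

$$\sum_w\hat a(S_w)^2=2^r\sum_vb_v^2\ge\frac{2^r}n\Bigl(\sum_vb_v\Bigr)^2=\frac{2^r}n\,\hat a(S)^2.$$

Multiplying by $\lambda_k^2$ gives $\langle g,g\rangle\ge(2^r/n)\,c^2$, where $c=\langle g,\chi_S\rangle$. The MSE is thus at least $1-2c+(2^r/n)c^2\ge1-n/2^r$. $\square$

**Proof of Theorem 4(b).** For $0<\gamma<1$, let $K(x,x')=\prod_j(1+\gamma x_jx_j')$. On the hypercube this is a positive multiple of a Gaussian kernel.

Let $\mathcal D=\{x:x_j=1\text{ for all }j\notin S\}$, which has $2^{|S|}$ points. The combination $\sum_{x'\in\mathcal D}\chi_S(x')K(\cdot,x')$ is a positive multiple of

$$g(x)=\chi_S(x)\prod_{j\notin S}\frac{1+\gamma x_j}{1+\gamma}.$$

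The function $g$ lies in the span of the selected columns and agrees with $\chi_S$ on $\mathcal D$, so it is the learned function. As $\gamma\to0$ it tends to $\chi_S$, simultaneously for all $S$. $\square$
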